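# Structural state estimation is undecidable for RC networks with monotone nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differential-algebraic models of networks of resistors, capacitors and ideal voltmeters. All capacitors but one are linear with unit capacitance. The remaining capacitor and the resistors have increasing characteristics, whose slopes lie between two positive bounds that are not prescribed. The characteristics may depend on a known input, for instance through sources in their branches. We prove that no algorithm decides from the circuit diagram whether a state estimator exists for every choice of such characteristics. The diagrams for which it does are not even recursively enumerable, so no computable hierarchy of matrix inequalities characterizes them. For left invertible differential-algebraic systems with the same nonlinearities we give an exact test, which is decidable for rational data.

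## 1 Introduction

Electrical circuits are a main source of differential-algebraic equations (DAEs). Usually only some voltages of a circuit are measured, and the others have to be reconstructed by an observer. For linear DAEs, a rank test of Hautus type tells whether this is possible [3].

For DAEs with Lipschitz or monotone nonlinearities, the available designs rest on matrix inequalities, see [1, 12, 13] and the recent work [19]. Berger and Lanza [2] unified several of these designs and restricted the inequalities to a subspace given by the Wong sequences. They point out that their conditions are only sufficient. Their examples, among them a circuit with one nonlinear capacitor, were solved by trial and error, and they leave a systematic procedure open.

Such conditions use only the class to which the nonlinearity belongs. The question behind them is therefore the following: *given the linear part, does a state estimator exist for every nonlinearity in the class?* For circuits with increasing characteristics one would expect an answer in terms of the circuit diagram, as for other qualitative properties of circuits [9, 14].

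We show that no computable answer exists. This holds already for networks of resistors, capacitors and voltmeters with a single nonlinear capacitor. As in [2], the characteristics may depend on the input. Their slopes may lie in any compact subinterval of $(0,\infty)$. The estimator may depend on the characteristics and may have any order and form.

The idea is as follows. The difference of two solutions obeys a linear circuit whose conductances vary freely in time. If this difference is invisible, then all voltmeters read zero. We use these zero readings to restrict the order of the node potentials, and thereby the directions of the currents. The restrictions turn an array of capacitors into a lossy machine that multiplies a charge vector by given matrices, and the nonlinear capacitor supplies its energy. An invisible error can persist if some matrix product expands, and it decays if all products are bounded.

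Section 2 collects the definitions, and Section 3 states the main result. The network is constructed in Section 4 and analysed in Sections 5 and 6. Examples and a comparison with earlier work follow in Sections 7 and 8. Section 9 treats the computational consequences and a decidable case.

### 1.1 Nomenclature

| Symbol | Meaning |
|---|---|
| $\lVert x\rVert$ | the maximum norm |
| $x\le y$, $x_+$ | componentwise order and positive part |
| $e_p$, $\mathbf 1_P$, $\mathbf 1$ | unit vector, indicator vector of the set $P$, all-ones vector |
| periodic | of class $C^\infty$ on $\mathbb R$ with period $1$ |

## 2 Preliminaries

We consider systems
$$
\tfrac{d}{dt}Ex=Ax+Bg(Jx,u),\qquad y=Cx, \tag{1}
$$
where $g(v,u)=(g_k(v_k,u))_k$ is continuous. A *solution* on an interval has $x\in C^1$ and continuous $u,y$. We call $g$ *admissible* if there is $\kappa>1$ such that
$$
\kappa^{-1}\le \frac{g_k(v,u)-g_k(v',u)}{v-v'}\le\kappa\qquad\text{for all } k,\ u \text{ and } v\ne v'. \tag{2}
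$$
Such a function satisfies both the Lipschitz inequality and the monotonicity inequality of [2].

**Definition 2.1** (cf. [2]). A system $\frac{d}{dt}E_ox_o=f_o(x_o,u,y)$, $z=h_o(x_o,u,y)$ is a *state estimator* for (1) if:

- for every solution $(x,u,y)$ of (1), it has a solution driven by $(u,y)$ on the same interval;
- $z(t)-x(t)\to0$ for all such pairs of solutions on intervals $[t_0,\infty)$.

We call (1) *structurally estimable* if it has a state estimator for every admissible $g$.

**Lemma 2.2.**

(i) If any two solutions on $[t_0,\infty)$ with the same $u$ and $y$ converge to each other, then the system copy
$$
\tfrac{d}{dt}Ez=Az+Bg(Jz,u),\qquad 0=Cz-y \tag{3}
$$
is a state estimator.

(ii) If two solutions on $\mathbb R$ with the same $u$ and $y$ do not converge to each other, then no state estimator exists.

*Proof.* In (i), $z=x$ solves (3), and every solution of (3) solves (1) with the same $u,y$. In (ii), one estimate $z$ would have to converge to both solutions. ∎

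System (3) is the observer candidate of [2] without innovations.

A finite set $\mathcal M\subset\mathbb Q^{n\times n}$ of nonnegative matrices is called *bounded* if the set of all products of its elements is bounded. It is called *expanding* if $W\xi=\mu\xi$ for some product $W$, some $\xi\ge0$ with $\xi\neq0$, and some $\mu>1$. The empty product is the identity.

We use the undecidability of the emptiness problem for probabilistic automata [11, 15]; see [18] for complete proofs. An instance consists of rational column-stochastic matrices $M_1,\dots,M_s$, a rational probability vector $\pi$, a vector $f\in\{0,1\}^n$ and a rational $\eta\in(0,1)$. It is undecidable whether some product $W$ of the $M_i$ satisfies $f^\top W\pi>\eta$. The next step is due to Blondel and Tsitsiklis [4].

**Lemma 2.3.** For each instance, the set $\mathcal M=\{M_0,M_1,\dots,M_s\}$ with $M_0=\eta^{-1}\pi f^\top$ is either bounded or expanding. The instances for which it is bounded are not recursively enumerable.

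*Proof.* If $f^\top W\pi>\eta$, then $\pi$ is an eigenvector of $M_0W$ with an eigenvalue greater than one. Otherwise $M_0WM_0=cM_0$ with $c\in[0,1]$ for every product $W$ of $M_1,\dots,M_s$. All products of elements of $\mathcal M$ then have entries at most $\eta^{-1}$. The first case is recursively enumerable and undecidable, so the second is not recursively enumerable. ∎

## 3 Networks, error dynamics and main result

A *network* is a finite graph with a ground node $0$, whose branches are resistors, capacitors and voltmeters. We require that the resistors connect all nodes and that the capacitors form no loop. One capacitor is nonlinear, and all others have capacitance $1$. Voltmeters carry no current.

Let $A_R$, $A_C$, $a_0$ and $A_V$ be the reduced incidence matrices of the resistors, the linear capacitors, the nonlinear capacitor and the voltmeters. The state $x=(V,q_0)$ consists of the node potentials and the charge of the nonlinear capacitor. It satisfies
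$$
\begin{aligned}
\tfrac{d}{dt}\big(A_CA_C^\top V+a_0q_0\big)&=-A_R\,g_R(A_R^\top V,u),\\
q_0&=g_0(a_0^\top V,u),\\
y&=A_V^\top V .
\end{aligned} \tag{4}
$$
This is a system (1) with $g=(g_0,g_R)$, and its matrices are determined by the graph.

An important special case is
$$
g_k(v,u)=\varphi(v+u_k)-u_k', \tag{5}
$$
where $u$ collects all $u_k$ and $u_k'$. Here every nonlinear element has the same time-invariant characteristic $\varphi$, and known sources act in its branch. For
$$
\varphi_\kappa(v)=\kappa^{-1}v+(\kappa-\kappa^{-1})\ln(1+e^v),
$$
the function (5) is admissible.

An *error trajectory with bound $\kappa$* is a $C^1$ solution of the linear equations obtained from (4) by replacing each $g_k(v,u)$ with $\gamma_k(t)v$, where $\gamma_k(t)\in[\kappa^{-1},\kappa]$.

**Lemma 3.1.**

(i) Under (2), the difference of two solutions of (4) with the same input is an error trajectory with bound $\kappa$.

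(ii) Let $x^*$ be a periodic error trajectory with zero output and periodic coefficients $\gamma_k(t)\in(\kappa^{-1},\kappa)$. Take $g$ from (5) with $\varphi=\varphi_\kappa$. Then there is a periodic input for which both $x^*$ and $0$ solve (4) with $y=0$.

*Proof.* For (i), let $\gamma_k$ be the difference quotient in (2), or $1$ where the two arguments agree.

For (ii), let $v_k(t)$ be the branch voltages of $x^*$. The function $\varphi_\kappa'$ maps $\mathbb R$ onto $(\kappa^{-1},\kappa)$ and has positive derivative. Hence
$$
\int_0^1\varphi_\kappa'\big(u_k(t)+sv_k(t)\big)\,ds=\gamma_k(t)
$$
has a unique solution $u_k(t)$, which is periodic by the implicit function theorem. With $u_k'=\varphi_\kappa(u_k)$ we get $g_k(0,u)=0$ and $g_k(v_k,u)=\gamma_kv_k$. ∎

**Theorem 3.2.** There is an algorithm that assigns to every finite nonempty set $\mathcal M$ of nonnegative rational $n\times n$ matrices a network with the following properties.

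(i) Let $\mathcal M$ be bounded. For every $\kappa>1$ there is $c>0$ such that, under (2), any two solutions of (4) on $[t_0,t]$ with the same input satisfy
$$
\|x(t)-\tilde x(t)\|\le c\,e^{-\frac{t-t_0}{2\kappa}}\|x(t_0)-\tilde x(t_0)\|+c\max_{s\in[t_0,t]}e^{-\frac{t-s}{2\kappa}}\|y(s)-\tilde y(s)\|. \tag{6}
$$

(ii) Let $\mathcal M$ be expanding. For all sufficiently large $\kappa$, system (4), (5) with $\varphi=\varphi_\kappa$ has two distinct periodic solutions with the same input and the same output.

Consequently, structural estimability of networks is undecidable, and the structurally estimable networks are not recursively enumerable.

The last assertion follows from (i), (ii) and Lemmas 2.2 and 2.3. Parts (i) and (ii) are proved in Sections 5 and 6.

**Remark 3.3.**

1. The nonlinear capacitor is indispensable. If $g_0(v,u)=c_0v$ with $c_0>0$, then the error satisfies $\frac{d}{dt}\mathcal CV=-G(t)V$. Here $\mathcal C$ is constant and positive semidefinite, and $G(t)$ is bounded and uniformly positive definite. Thus $V^\top\mathcal CV$ decays exponentially. Since $GV\perp\ker\mathcal C$, so does $V$. Hence (3) is always a state estimator in this case. This energy argument is classical, cf. [9].

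2. The result does not hinge on Definition 2.1. Estimate (6) is an exponential form of incremental output-to-state stability [21]. It shows that every model solution which matches the output up to $\varepsilon$ has asymptotic error at most $c\varepsilon$. In case (ii), no procedure of any kind recovers the state from $u$ and $y$. Every notion of detectability between these two extremes is therefore undecidable.

## 4 Construction of the network

The network has three parts: a *processor*, a *checker* and a *pump*. They share two nodes, called the *rails*: the ground $0$ and a node $\mathsf h$. We write $r=V_{\mathsf h}$.

### 4.1 Cells and transfers

Choose a common denominator $D$ of all entries in $\mathcal M$, and an integer $K\ge D$ with $K\ge DM_{ij}$ for all entries of all $M\in\mathcal M$.

Consider the directed graph with vertices $\mathsf a$, $\mathsf c$ and $\mathsf b_M$ for $M\in\mathcal M$, called *layers*. Its arcs $\alpha\to\beta$ carry matrices $T_{\alpha\beta}$:
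$$
\mathsf a\xrightarrow{\ M\ }\mathsf b_M\xrightarrow{\ I\ }\mathsf c\xrightarrow{\ I\ }\mathsf a .
$$
Any two layers are joined by at most one arc.

Layer $\alpha$ contains the *cells* $(\alpha,j,k)$ with $1\le j\le n$ and $1\le k\le K$. Let $\mathcal Z$ be the set of all cells. For $q\in\mathbb R^{\mathcal Z}$ define $S_\alpha q\in\mathbb R^n$ by $(S_\alpha q)_j=\sum_kq_{(\alpha,j,k)}$.

A *transfer* along $\alpha\to\beta$ is a vector $\tau=\mathbf 1_Q-\mathbf 1_P$, where $P\ne\emptyset$ lies in layer $\alpha$, $Q$ lies in layer $\beta$, and
$$
S_\beta\mathbf 1_Q=T_{\alpha\beta}S_\alpha\mathbf 1_P. \tag{7}
$$
It is *enabled* at $q$ if $q_p>0$ for all $p\in P$ and $q_p<0$ for all cells $p$ outside the layers $\alpha$ and $\beta$. Let $\mathcal K(q)$ be the convex cone generated by the transfers enabled at $q$ and by all vectors $-e_p$.

### 4.2 The processor

Each cell $p$ is realized by two nodes $p^+,p^-$, called *plates*. They are joined by a unit capacitor and by a *leak* resistor. The charge of the cell is $q_p=V_{p^+}-V_{p^-}$.

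The plates and $\mathsf h$ are called *terminals*. For every pair of distinct terminals we add a *link*. It consists of a new node, joined by one resistor each to the two terminals and to the ground. The plates and link nodes are the *inner nodes*.

Let $V$ assign potentials with $0<V_a<r$ to the inner nodes $a$. A family of currents in the link resistors is *compatible* with $V$ if:

- no current flows from a strictly lower to a strictly higher potential;
- the currents balance at every link node;
- for every cell $p$, the net current $w_p$ from the links into $p^+$ equals the net current from $p^-$ into the links.

We call $V$ *safe* if some $q_p$ is positive and every compatible family satisfies $w\in\mathcal K(q)$.

**Lemma 4.1.** One can compute finitely many clauses
$$
V_{a_1}>V_{b_1}\ \vee\ \dots\ \vee\ V_{a_l}>V_{b_l} \tag{8}
$$
on the inner nodes such that a vector $V$ with $0<V_a<r$ is safe if and only if it satisfies all of them. In particular, safety is an open condition.

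*Proof.* Safety depends only on the weak order of the inner potentials. For a given order it amounts to a sign check and an inclusion between rational polyhedral cones, so it is decidable.

Breaking ties can only remove compatible families and enlarge $\mathcal K(q)$, and it preserves positive charges. Hence it preserves safety. So if the weak order $\preceq$ is unsafe, then every $V$ with $V_a\le V_b$ for all $a\preceq b$ is unsafe. Take the negation of this condition as a clause, for each unsafe order. ∎

### 4.3 The checker

A *free node* is a new node joined to both rails by resistors. For every inner node $a$ we add a free node $\hat a$ and a voltmeter between $a$ and $\hat a$.

For a free node $m$ and a set $X$ of free nodes we define two kinds of *tests*.

- The test "$m<\max X$" is a new node, joined by resistors to the ground and to each node of $X$, and by a voltmeter to $m$.
- The test "$m>\min X$" is built in the same way, with $\mathsf h$ in place of the ground.

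For each clause (8) we add free nodes $o$ and $s_k,m_k,m_k'$ for $k=1,\dots,l$, together with the tests
$$
\begin{gathered}
o<\max\{s_1,\dots,s_l\},\\
o>\min\{s_k,m_k\},\qquad \hat b_k<\max\{\hat a_k,m_k\},\\
s_k<\max\{o,m_k'\},\qquad \hat a_k>\min\{\hat b_k,m_k'\}.
\end{gathered} \tag{9}
$$
The checker draws no current from the inner nodes. In inequalities we identify a checker node with its potential.

### 4.4 The pump

The nonlinear capacitor joins the two rails. We add two nodes $n_1,n_2$, unit capacitors on $\{\mathsf h,n_1\}$ and $\{n_2,0\}$, and resistors on $\{n_1,n_2\}$, $\{n_1,0\}$ and $\{\mathsf h,n_2\}$. This is the circuit of Bennet's doubler, cf. [16].

Put $v_1=r-V_{n_1}$ and $v_2=V_{n_2}$, and let $i$ be the current flowing from $\mathsf h$ into the processor and the checker. The error equations of the pump are
$$
\begin{aligned}
\dot v_1&=\gamma_1(r-v_1-v_2)+\gamma_2(r-v_1),\\
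\dot v_2&=\gamma_1(r-v_1-v_2)+\gamma_3(r-v_2),\\
\dot q_0&=-\dot v_1-\gamma_3(r-v_2)-i,\qquad q_0=\gamma_0r .
\end{aligned} \tag{10}
$$

This completes the construction, which is effective by Lemma 4.1. The resistors connect all nodes, and the capacitors form no loop.

## 5 Bounded sets yield state estimators

Fix $\kappa>1$. We first show that small voltmeter readings enforce safety.

**Lemma 5.1.** There is $\delta>0$ such that every error trajectory with bound $\kappa$ has the following properties at every time.

(i) All potentials in the processor and the checker have modulus at most $|r|+\|y\|$.

(ii) If $r>0$ and $\|y\|\le\delta r$, then the inner potentials lie in $(0,r)$ and are safe, and $\max_pq_p\ge\delta r$.

*Proof.* Apart from the rails, the potential of each checker node is a mean, with positive weights, of the potentials of its neighbours along resistors. Hence it lies between $0$ and $r$. Since $|V_a-V_{\hat a}|\le\|y\|$, (i) follows.

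For (ii) we scale to $r=1$ and first assume $y=0$. Each free node is adjacent to both rails, so its potential lies in $(0,1)$.

The node of a test "$m<\max X$" has potential $m>0$. This potential is a mean of $0$ and the potentials in $X$, so indeed $m<\max X$. The other kind of test is symmetric. Thus all inequalities (9) hold.

Choose $k$ with $s_k>o$. Then (9) gives $m_k<o<s_k<m_k'$. If $\hat a_k\le\hat b_k$, it also gives $\hat b_k<m_k$ and $m_k'<\hat a_k$, which is a contradiction. So every clause holds, and $V$ is safe.

Now suppose that no $\delta$ has property (ii). Take counterexamples with $r=1$ and $\delta\to0$. Their potentials are bounded by (i), and their conductances lie in $[\kappa^{-1},\kappa]$. A subsequence therefore converges to a solution of the checker equations with $y=0$. By the above, the limit is safe and has $\max_pq_p>0$. This contradicts the openness of safety. ∎

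From now on let $\mathcal M$ be bounded. For $\xi\ge0$ set $\nu(\xi)=\sup_W\mathbf 1^\top W\xi$, where $W$ runs over all products. This function is finite, convex, monotone and positively homogeneous. It satisfies $\nu(\xi)\ge\mathbf 1^\top\xi$ and $\nu(T_{\alpha\beta}\xi)\le\nu(\xi)$. Define
$$
\Phi(q)=\max_{\alpha\to\beta}\ \nu\big(T_{\alpha\beta}S_\alpha q_++S_\beta q_+\big).
$$
Then $\Phi$ is convex, monotone and positively homogeneous, and $\Phi(q)=\Phi(q_+)$. Every layer is the head of an arc. So, for some $c_1>0$,
$$
\max_pq_p\le\Phi(q)\le c_1\|q\|. \tag{11}
$$
Let $\Phi'(q;w)$ denote the one-sided directional derivative, which is sublinear in $w$.

**Lemma 5.2.** If $w\in\mathcal K(q)$ and $\rho_p\ge\kappa^{-1}$ for all $p$, then
$$
\Phi'\big(q;\,w-\operatorname{diag}(\rho)q\big)\le-\kappa^{-1}\Phi(q).
$$

*Proof.* For small $h>0$ we have $(q-h\operatorname{diag}(\rho)q)_+\le(1-h/\kappa)q_+$. Hence the derivative in direction $-\operatorname{diag}(\rho)q$ is at most $-\Phi(q)/\kappa$. By monotonicity, $\Phi'(q;-e_p)\le0$. By sublinearity, it remains to show $\Phi'(q;\tau)\le0$ for an enabled transfer $\tau$ along an arc $\alpha\to\beta$.

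For small $h>0$ we have $(q+h\tau)_+\le m:=q_++h\tau$, and $m$ vanishes outside the layers $\alpha,\beta$. Consider the terms of the maximum $\Phi(m)$.

- By (7), the term of $\alpha\to\beta$ has the same value as at $q$.
- The term of an arc not incident with $\beta$ is at most its value at $q$.
- Any other arc is incident with $\beta$ but not with $\alpha$. Its term is at most $\nu(S_\beta m)$, and hence at most the term of $\alpha\to\beta$.

Therefore $\Phi(q+h\tau)\le\Phi(m)\le\Phi(q)$. ∎

*Proof of Theorem 3.2 (i).* By Lemma 3.1 it suffices to estimate an error trajectory with output $y$.

Consider an interval on which $\|y\|<\delta|r|$. There $r$ has constant sign. After replacing the trajectory by its negative if necessary, we may assume $r>0$. By Lemma 5.1 the potentials are safe.

The link currents are compatible with these potentials. The current law at the plates thus gives
$$
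\dot q=w-\operatorname{diag}(\rho)q,\qquad w\in\mathcal K(q),
$$
where $\rho$ collects the leak conductances. By Lemma 5.2, $e^{t/\kappa}\Phi(q(t))$ is nonincreasing. By Lemma 5.1 and (11), $\delta r\le\Phi(q)\le c_1r$. Hence
$$
|r(t)|\le (c_1/\delta)\,e^{-(t-s)/\kappa}|r(s)| \tag{12}
$$
for all $s\le t$ in the closure of the interval.

Given $t\ge t_0$, let $s$ be the last time in $[t_0,t]$ with $\|y(s)\|\ge\delta|r(s)|$, or $s=t_0$ if there is none. Applying (12) on $(s,t)$ when $s<t$, we obtain
$$
|r(t)|\le c_2e^{-(t-t_0)/\kappa}|r(t_0)|+c_2\max_{s\in[t_0,t]}e^{-(t-s)/\kappa}\|y(s)\|,
$$
where $c_2$ depends only on $\mathcal M$ and $\kappa$. By Lemma 5.1 (i) and $|q_0|\le\kappa|r|$, the same kind of bound holds for the processor, the checker and $q_0$.

Finally, the first two equations of (10) have the form $\dot v=-G(t)v+b(t)r$. Here $G(t)$ is symmetric with eigenvalues at least $\kappa^{-1}$, and $\|b(t)\|\le2\kappa$. Variation of constants gives the required bound for $v$ with rate $1/(2\kappa)$. This proves (6). ∎

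## 6 Expanding sets exclude state estimators

*Proof of Theorem 3.2 (ii).* By Lemma 3.1 (ii), it suffices to find a nonzero periodic error trajectory with zero output and positive periodic coefficients. We first prescribe the charges and potentials, and then solve for the conductances.

*Step 1: lossless transfers.* A *firing* replaces a vector $m\ge0$ by $m+s\tau\ge0$. Here $s>0$, $\tau$ is a transfer, and $m$ vanishes outside the two layers of $\tau$.

For $\xi\ge0$, let $m(\xi)$ have the entry $\xi_j/D$ in each cell $(\mathsf a,j,k)$ with $k\le D$, and zeros elsewhere. Let $M\in\mathcal M$. For each $j$ with $\xi_j>0$, fire the transfer given by
$$
P=\{(\mathsf a,j,k):k\le D\},\qquad Q=\{(\mathsf b_M,i,k):1\le i\le n,\ k\le DM_{ij}\}
$$
with $s=\xi_j/D$. Next, use transfers between single cells to move the content of every cell $(\mathsf b_M,i,k)$ to $(\mathsf c,i,1)$. Finally, distribute the content of each $(\mathsf c,i,1)$ equally over the cells $(\mathsf a,i,k)$ with $k\le D$. The result is $m(M\xi)$.

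Since $\mathcal M$ is expanding, some sequence of $N$ firings leads from a vector $m(\xi)\neq0$ to $\mu\,m(\xi)$ with $\mu>1$. All intermediate vectors are nonzero.

*Step 2: the charges.* Choose $0<\theta<\theta'<1$ with $\lambda:=\theta^N\mu>1$. We say that $q$ *represents* $m$ if $q_+=m$ and $q$ has no zero entry. We use three kinds of straight moves:

- (M1) decrease one coordinate;
- (M2) increase one negative coordinate, keeping it negative;
- (M3) move in the direction of a transfer that stays enabled.

Let $q$ represent $m$, and let $m\to m+s\tau$ be a firing with $\tau=\mathbf 1_Q-\mathbf 1_P$. Then $\tau$ is enabled at $q$.

By (M1) and (M2), give the negative entries in $Q$ distinct values in $(-(\theta'-\theta)s,0)$. Then add $\theta's\tau$ by (M3). The entries in $P$ stay positive, and the negative entries in $Q$ cross zero one at a time. The positive part of the result is at least $\theta(m+s\tau)$. By (M1) we reach a representative of $\theta(m+s\tau)$.

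We treat all $N$ firings in this way, scaling their amounts accordingly, and finally adjust the negative entries. This gives a polygonal path from some $\tilde q(0)$ to $\tilde q(1)=\lambda\tilde q(0)$. Its vertices have no zero entry, and some entry is positive at every point of it.

Parametrize the path smoothly on $[0,1]$, with positive speed inside each segment and a pause at each vertex, including both ends. Then $q(t)=\lambda^{-t}\tilde q(t)$ extends to a periodic function. After scaling we may assume $\|q(t)\|\le1$. At every time,
$$
\dot q=-\operatorname{diag}(\rho)q+\beta d,\qquad \rho_p>0\ \text{ for all } p,\quad\beta\ge0 . \tag{13}
$$
Here $d=-e_p$ during (M1) and $d=\tau$ during (M3). Otherwise $\beta=0$, since a move (M2) can be absorbed into $\rho$. At most one entry $q_p$ vanishes at any time, and then $\beta d_p\ne0$.

*Step 3: the potentials of the processor.* For now let $V_{\mathsf h}=H:=2|\mathcal Z|+4$. Put $V_{p^\pm}=\ell_p\pm q_p/2$, with *levels* $\ell_p(t)\in[2,H-2]$. The node of the link between terminals $a,b$ gets the potential
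$$
(1-\chi)+\chi\,\frac{V_a+V_b}{2},\qquad\chi=\chi_{ab}(t)\in[0,1].
$$
The link is *off* if $\chi=0$ and *on* if $\chi=1$. The node of a link that is off lies strictly below both terminals. The link between $\mathsf h$ and $p^-$ is the *feed* of $p$.

In the *idle* configuration all feeds are on and all other links are off. We use it for (M1) and (M2).

For a move (M3), list the cells of $P$ and then those of $Q$ as $p_1,\dots,p_L$. A cell in $P$ has *entry* $p^-$ and *exit* $p^+$. A cell in $Q$ has entry $p^+$ and exit $p^-$. During the pause before the move we proceed as follows.

1. While idle, change the levels so that $\ell_{p_{j-1}}\ge\ell_{p_j}+2$ for $j=2,\dots,L$.
2. For $j=2,\dots,L$ in turn, switch on the *chain link* between the exit of $p_{j-1}$ and the entry of $p_j$, and afterwards switch off the feed of $p_j$. We call this *stage $j$*.

During the pause after the move we undo these operations in reverse order. All changes are made smoothly, so the potentials are periodic. The transfer $\tau$ is enabled throughout.

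*Step 4: these potentials are safe.* Some $q_p$ is always positive. Consider a compatible family of currents. A link that is off delivers no current to a terminal. Any other link can deliver current only to its lower terminal, and at most as much as it draws from its higher terminal.

In the idle configuration, and in the stages $j\le|P|$, no plate $p^+$ receives current. Hence $w\le0$.

Consider a stage $j>|P|$, including its final configuration. For $2\le k\le j$, let $\iota_k\ge0$ be the current that the chain link delivers to the entry of $p_k$. Let $h_k$ be the net link current into the entry of $p_k$, which equals the net link current out of its exit.

The feeds of $p_2,\dots,p_{j-1}$ are off. So the exits of $p_1,\dots,p_{j-1}$ receive no current, and the entries of $p_2,\dots,p_j$ receive current only from the chain. This gives
$$
h_1\ge\iota_2\ge h_2\ge\dots\ge\iota_j\ge h_j .
$$
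For $k\le j$ we have $w_{p_k}=-h_k$ if $p_k\in P$, and $w_{p_k}=h_k$ if $p_k\in Q$. All other cells have $w_p\le0$. Hence $w\le\iota_{|P|+1}\,\tau$, and therefore $w\in\mathcal K(q)$.

*Step 5: the potentials of the checker.* Put $\hat a=V_a$ for all inner nodes, and consider a clause (8). By Step 4 and periodicity, for all small $\varepsilon>0$ we have $\max_k(\hat a_k-\hat b_k)>\varepsilon$ at all times. For such a small $\varepsilon$ put
$$
o=H/2,\qquad s_k=o+\varepsilon(\hat a_k-\hat b_k-\varepsilon)\in(0,H).
$$
Then the first inequality of (9) holds. Moreover, for each $k$ and $t$ we have $\hat a_k>\hat b_k$ or $s_k<o$. The remaining inequalities of (9) say that
$$
\begin{aligned}
&m_k<o\ \text{ and }\ m_k'>s_k &&\text{if } s_k\ge o,\\
&m_k>\hat b_k\ \text{ and }\ m_k'<\hat a_k &&\text{if } \hat a_k\le\hat b_k .
\end{aligned}
$$
At most one of these two lines applies. So at each time the feasible pairs $(m_k,m_k')\in(0,H)^2$ form a nonempty convex set. A feasible pair stays feasible at nearby times, because (9) is an open condition. A partition of unity therefore yields a periodic choice.

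Each test node gets the potential of the free node to which its voltmeter leads. Now all voltmeters read zero.

*Step 6: the conductances.* Consider the current law at all nodes of the processor and the checker except the rails. It is a linear system $\mathcal L(t)\gamma=b(t)$ for the conductances, with periodic coefficients.

Each of these nodes is joined to a rail by a path of resistors with nonzero voltages. For a plate, use the link between $p^+$ and $p^-$, which is always off. Hence $\mathcal L(t)$ has full row rank. We show that the system has a positive solution for each fixed $t$.

In the checker, each test node has a strictly higher and a strictly lower neighbour by (9). So it can be balanced by positive conductances on its own resistors. After that, each free node can be balanced by its two rail resistors, which can supply any net current.

In the processor, call a walk from $\mathsf h$ to $0$ a *route* if it runs strictly downhill along link resistors and otherwise only crosses cells, in either direction. By the switching order in Step 3, every cell can be reached from $\mathsf h$ through links that are on. Every link node lies strictly below one of its terminals and above the ground. Every plate leads to the ground through a link that is off. Hence every link resistor with nonzero voltage lies on a route.

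Adding unit currents along finitely many routes, we obtain a compatible family that flows strictly downhill in every such resistor and vanishes in the other link resistors. Let $w^0$ be its vector of cell currents.

If $\beta>0$ in (13), then $d$ is also the vector of cell currents of a route. This route passes through the feed and the cell $p$ if $d=-e_p$, and along the chain if $d=\tau$.

The vectors $q_pe_p$, together with $d$ if $\beta>0$, span $\mathbb R^{\mathcal Z}$. So for small $\varepsilon>0$ we can perturb (13) to
$$
\dot q=-\operatorname{diag}(\rho')q+\beta'd+\varepsilon w^0,
$$
where all $\rho_p'>0$, $\beta'\ge0$, and $\beta'=0$ if $\beta=0$. Take $\rho'$ as the leak conductances. In each link resistor, take the current belonging to $\beta'd+\varepsilon w^0$ and divide it by the voltage. Where the voltage vanishes, take the conductance $1$. This is a positive solution $\gamma^*$ at the given time.

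At nearby times, $\gamma^*+\mathcal L(t)^\dagger\big(b(t)-\mathcal L(t)\gamma^*\big)$ is a smooth positive solution, where $\dagger$ denotes the pseudoinverse. A partition of unity gives a positive periodic solution. Let $i(t)$ be the resulting current drawn from $\mathsf h$, and let $\bar\imath$ be its mean.

*Step 7: the pump.* Put $\psi(t)=\frac32+\sin2\pi t$. Both $\psi-2$ and $\psi-1$ change sign. So there are positive periodic functions $\alpha_1,\alpha_2$ such that
$$
i_1=\alpha_1(\psi-2)\ \text{ has mean }\bar\imath,\qquad i_2=\alpha_2(\psi-1)\ \text{ has mean }-\bar\imath .
$$
The equations
$$
\dot v=i_1+i_2,\qquad \dot q_0=-i_1-2i_2-i
$$
then have periodic solutions, and we choose them with $v\ge2H$ and $q_0>0$. Put
$$
v_1=v_2=v,\qquad r=\psi v,\qquad \gamma_1=\frac{\alpha_1}{v},\qquad \gamma_2=\gamma_3=\frac{\alpha_2}{v},\qquad \gamma_0=\frac{q_0}{r}.
$$
Then (10) holds, and $r\ge H$.

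It remains to raise $V_{\mathsf h}$ from $H$ to $r(t)$ in the processor and the checker. In these parts, $\mathsf h$ meets only resistors, whose other ends $a$ satisfy $V_a<H$. Multiplying their conductances by $(H-V_a)/(r-V_a)$ leaves all currents and all voltmeter readings unchanged.

We have obtained a nonzero periodic error trajectory with zero output. Its coefficients lie in $(\kappa^{-1},\kappa)$ for all large $\kappa$. ∎

## 7 Examples

**Example 7.1.** Consider the pump alone, which has three capacitors and three resistors. Step 7 with $i=0$ gives a nonzero periodic error trajectory, so this network is not structurally estimable.

Now add one voltmeter between the rails. An invisible error then has $r=0$, so $q_0=0$, and $v_1,v_2$ decay by (10). The network becomes structurally estimable.

**Example 7.2.** The characteristics can also be fixed in advance if one restricts attention to bounded signals. Take $\varphi(v)=e^v-1$ in (5), so that all resistors are identical Shockley diodes.

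The proof of Lemma 3.1 (ii) applies, since $\varphi'$ maps $\mathbb R$ onto $(0,\infty)$. Conversely, the difference of two bounded solutions with the same bounded input is an error trajectory with some bound $\kappa$, so Section 5 applies. For this single characteristic, it is therefore undecidable whether all bounded solutions with the same bounded input and the same output converge to each other.

## 8 Comparison with the literature

The results in [1, 2, 12, 13, 19] are sufficient conditions based on quadratic Lyapunov functions. Polyhedral norms give structural convergence results for other classes of networks, see e.g. [23]. Theorem 3.2 shows that, for structural estimability, no effectively checkable class of Lyapunov functions closes the gap to necessity.

Other structural questions do have finite combinatorial answers. Examples are the unique solvability of certain classes of resistive circuits [14] and the strong structural observability of linear time-varying systems [17]. Structural estimability is also a property of a finite labelled graph, but it has no such answer.

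Undecidability of observability is known for piecewise linear and hybrid systems [10, 20], whose given dynamics can simulate a Turing machine. In a network, no switching rule and no numerical parameter can be prescribed. The computation is carried out by the difference of two solutions, and it is enforced only by the invisibility of that difference.

Several ingredients have precedents. Lemma 2.3 is the reduction of [4], which concerns products of matrices in discrete time. The transfers of Section 4.1 form a continuous Petri net with inhibition, and related models are known to be computationally universal [5, 7]. The tests (9) are order constraints of the kind studied in [6], and the pump is a classical electrostatic generator [16]. What is new, to our knowledge, is that voltmeters can force a network of monotone two-terminal elements to behave like such a net.

The proof uses two features of the problem: the input acts in every nonlinear branch, and $\kappa$ is not prescribed. We make no claim for networks with a single source or for a fixed value of $\kappa$.

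## 9 Computational aspects

A *certificate scheme* is an algorithm that takes a network and a finite string, and accepts the pair only if the network is structurally estimable. This covers every computable list of sufficient conditions that are first-order statements about real numbers, since Tarski's algorithm decides each of them. Examples are matrix inequalities, with or without restriction to a Wong limit, and polynomial or polyhedral Lyapunov conditions of a given size, required for every $\kappa$.

**Corollary 9.1.** For every certificate scheme there is a network which satisfies (6) for all admissible characteristics, with $c$ depending on $\kappa$, but which has no certificate.

*Proof.* Otherwise, a search for certificates would enumerate the bounded instances in Lemma 2.3. ∎

An exact test does exist when the error dynamics with zero output have no free variables. For a general system (1) put
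$$
\mathcal E=\begin{bmatrix}E&0\\0&0\end{bmatrix},\qquad \mathcal A=\begin{bmatrix}A&B\\C&0\end{bmatrix}.
$$
We call (1) *left invertible* if $s\mathcal E-\mathcal A$ has full column rank over $\mathbb R(s)$. Let $\Sigma_\kappa$ be the closed cone of all $(\epsilon,\phi)$ with
$$
\big(\phi_k-\kappa^{-1}(J\epsilon)_k\big)\big(\kappa(J\epsilon)_k-\phi_k\big)\ge0\qquad\text{for all }k .
$$
The following argument uses dominant modes and Kronecker's theorem, as is common for linear loops and linear flows [8, 22].

**Proposition 9.2.** A left invertible system (1) fails to be structurally estimable if and only if there are $\kappa>1$, $\sigma\ge0$ and a nonzero real-valued finite sum
$$
\zeta(t)=\sum_je^{\mathrm i\omega_jt}\zeta_j,\qquad \omega_j\in\mathbb R,\quad(\sigma+\mathrm i\omega_j)\mathcal E\zeta_j=\mathcal A\zeta_j,
$$
such that $\zeta(t)\in\Sigma_\kappa$ for all $t$. For rational matrices this condition is decidable.

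*Proof.* Consider two solutions with the same input and output. Let $\bar\zeta=(\epsilon,\phi)$ consist of the differences of their states and of their values of $g$. Then $\frac{d}{dt}\mathcal E\bar\zeta=\mathcal A\bar\zeta$ and $\bar\zeta(t)\in\Sigma_\kappa$.

By induction, $\bar\zeta$ stays in each space of the Wong sequence $\mathcal V^{i+1}=\mathcal A^{-1}(\mathcal E\mathcal V^i)$, which starts from the whole space. Its limit satisfies $\mathcal A\mathcal V^*\subseteq\mathcal E\mathcal V^*$. Moreover, $\mathcal E$ is injective on $\mathcal V^*$, since otherwise $s\mathcal E-\mathcal A$ would have a kernel for every $s$. Hence $\dot{\bar\zeta}=A_0\bar\zeta$, where $A_0$ is the linear map on $\mathcal V^*$ with $\mathcal EA_0=\mathcal A$.

If the system is not structurally estimable, then by Lemma 2.2 (i) some such $\bar\zeta$ does not tend to zero. Its dominant terms give
$$
\bar\zeta(t)=t^ke^{\sigma t}\big(\zeta(t)+o(1)\big),
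$$
with $\sigma\ge0$ and $\zeta\ne0$ of the stated form. Every value of $\zeta$ is approached again at arbitrarily large times, and $\Sigma_\kappa$ is a closed cone. Thus $\zeta(t)\in\Sigma_\kappa$ for all $t$.

Conversely, let $\zeta=(\epsilon,\phi)$ be as stated. The quotients $u_k=\phi_k/(J\epsilon)_k$ of analytic functions lie in $[\kappa^{-1},\kappa]$, so they extend continuously to $\mathbb R$. If $(J\epsilon)_k\equiv0$, put $u_k=1$. Take
$$
g_k(v,u)=\min\{\kappa,\max\{\kappa^{-1},u_k\}\}\,v .
$$
Then $0$ and $e^{\sigma t}\epsilon(t)$ solve (1) with this input and with $y=0$. The function $\epsilon$ is nonzero and almost periodic, so Lemma 2.2 (ii) applies.

For rational data, $A_0$ is computable. The numbers $\sigma+\mathrm i\omega_j$ with $\zeta_j\neq0$ are among its finitely many algebraic eigenvalues. For each $\sigma$, the integer relations among the $\omega_j$ can be computed by linear algebra in a number field.

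By Kronecker's theorem, the closure of $\{(e^{\mathrm i\omega_jt})_j:t\in\mathbb R\}$ consists of the vectors with entries of modulus one that satisfy the corresponding multiplicative relations. The condition is therefore a first-order statement about real numbers with algebraic coefficients, and Tarski's algorithm decides it. ∎
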